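# A short proof of the central limit theorem for empirical Orlicz norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of Mies (2025) for the empirical Orlicz norm is proved under its original assumptions by computing the distribution function of the estimator directly. The argument needs no consistency result, no uniform law of large numbers and no expansion at a random point. Its only estimate is one application of dominated convergence. The same proof covers non-differentiable Orlicz functions and arbitrary normalizations, including the stable limit for Gaussian samples. It is also shown that, for every Orlicz function, convergence can be arbitrarily slow for a fixed distribution.

## 1 Motivation

Let $\psi:[0,\infty)\to[0,\infty)$ be an Orlicz function, that is, convex, nondecreasing and unbounded, with $\psi(0)=0$. The main examples are $\psi_\alpha(x)=\exp(x^\alpha)-1$ for $\alpha\ge1$. Given iid copies $X_1,X_2,\dots$ of a random variable $X$, put
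$$
G(s)=\mathbb E\,\psi\Big(\frac{|X|}{s}\Big),\qquad G_n(s)=\frac1n\sum_{i=1}^n\psi\Big(\frac{|X_i|}{s}\Big),\qquad s>0 .
$$
The Orlicz norm and its empirical version are
$$
\sigma=\|X\|_\psi=\inf\{s>0: G(s)\le1\},\qquad \widehat\sigma_n=\inf\{s>0:G_n(s)\le 1\}.
$$

The main theorem of Mies (2025, Thm. 3.1) states that $\widehat\sigma_n$ is asymptotically normal. Its proof first establishes strong consistency and the uniform convergence of $G_n'$. It then expands the equation $G_n(\widehat\sigma_n)=1$, using both results to control $G_n'$ at a random intermediate point. We know of no other written proof of this theorem. Related estimators are studied by Ahn and Shyamalkumar (2014) for the Haezendonck–Goovaerts risk measure, and by Liu et al. (2026) for the sub-Gaussian variance proxy.

All three steps can be omitted. Since $G_n$ is continuous and nonincreasing,
$$
\widehat\sigma_n\le s\iff G_n(s)\le 1,\qquad s>0. \tag{1}
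$$
Hence the distribution function of $\sqrt n(\widehat\sigma_n-\sigma)$ at $t$ involves only the sample mean $G_n(\sigma+t/\sqrt n)$, whose argument is deterministic.

Inversion formulas such as (1) are classical. They were used by Smirnov (1952) for quantiles and by Huber (1964) for monotone estimating equations; see Ferger (2025) for a recent development. Huber's argument, as presented in Serfling (1980, Sec. 7.2.2), continues with Lindeberg's theorem for a triangular array. It assumes second moments in a neighbourhood of the true parameter, as does the convexity method of Hjort and Pollard (2011, Thm. 2.1). The hypotheses of Mies do not supply these moments, as an example in Section 3 shows, so those results do not give the full theorem.

We instead compare $G_n(\sigma+t/\sqrt n)$ with $G_n(\sigma)$ in $L_1$. Averaging does not increase the $L_1$ norm, so the comparison reduces to a single observation, and the iid central limit theorem finishes the proof. A similar local expansion is stated by Brunel (2025, Prop. 1) for square integrable convex losses.

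The proof of Theorem 3.1 uses nothing from this note except (1). The other statements record what else the method gives.

## 2 Law of large numbers

Consistency follows from (1) with $s$ held fixed.

**Theorem 2.1** (Law of large numbers; Mies, 2025). *If $\sigma<\infty$, then $\widehat\sigma_n\to\sigma$ almost surely.*

The short proof is essentially that of Mies and is included for completeness. No later argument relies on it.

## 3 Central limit theorem

The following is the theorem of Mies with unchanged hypotheses. The condition $0<\sigma<\infty$ is implicit in the original statement.

**Theorem 3.1** (Central limit theorem). *Let $\psi$ be continuously differentiable and $0<\sigma<\infty$. Assume that*

*(i) $\mathbb E\,\psi(|X|/\sigma)^2<\infty$, and*

*(ii) $\mathbb E\,|X|\psi'(|X|/s_0)<\infty$ for some $s_0\in(0,\sigma)$.*

*Then*
$$
\sqrt n\,(\widehat\sigma_n-\sigma)\overset d\longrightarrow\mathcal N\Big(0,\frac{v}{m^2}\Big),\qquad v=\mathbb E\,\psi\Big(\frac{|X|}\sigma\Big)^2-1,\qquad m=\mathbb E\,\frac{|X|}{\sigma^2}\psi'\Big(\frac{|X|}{\sigma}\Big).
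$$
*Both assumptions hold if $\mathbb E\,\psi(|X|/s+1)^2<\infty$ for some $s\in(0,\sigma)$.*

**Example** (No second moment below $\sigma$). Let $U\ge0$ have mean one and finite variance, with $\mathbb EU^p=\infty$ for all $p>2$. Take $\psi=\psi_1$ and $X=\log(1+U)$, so that $\psi(X/s)=(1+U)^{1/s}-1$. Then $\sigma=1$, condition (i) holds, and (ii) holds with $s_0=2/3$. However, $G_n(s)$ has infinite variance for every $s<\sigma$. This is why the comparison is made in $L_1$.

The proof of Theorem 3.1 makes no essential use of the rate $\sqrt n$, the normal limit, or the smoothness of $\psi$. It gives the following extension, where $T^\pm=\max(\pm T,0)$.

**Theorem 3.2** (General limits). *Let $\psi$ be any Orlicz function. Suppose that $0<\sigma<\infty$ and $G(s_0)<\infty$ for some $s_0\in(0,\sigma)$. Then the right and left derivatives $m_+$ and $m_-$ of $-G$ at $\sigma$ exist in $(0,\infty)$. If $r_n\to\infty$ and $r_n(G_n(\sigma)-1)\overset d\to T$, then*
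$$
r_n(\widehat\sigma_n-\sigma)\overset d\longrightarrow \frac{T^+}{m_+}-\frac{T^-}{m_-}.
$$

Holzmann and Klar (2016) obtain limits of this kind for sample expectiles. In the next two examples $G$ is explicit and smooth, and we write $m=m_+=m_-$.

**Example** (Exponential and Weibull distributions). Let $P(X>x)=\exp(-x^\gamma)$ for $x\geq0$, and let $\psi=\psi_\gamma$ with $\gamma\ge1$. Then $G(s)=1/(s^\gamma-1)$ for $s>1$, so $\sigma=2^{1/\gamma}$ and $m=2^{1-1/\gamma}\gamma$.

**Proposition 3.3.** *In this example,*
$$
\sqrt{\frac n{\log n}}\,(\widehat\sigma_n-\sigma)\overset d\longrightarrow\mathcal N\Big(0,\frac{4^{1/\gamma}}{4\gamma^2}\Big).
$$

This variance is twice the one stated in Mies (2025, Props. 3.2 and 3.3), so the proof below derives the constant explicitly.

**Example** (Normal distribution). Let $X\sim\mathcal N(0,1)$ and $\psi=\psi_2$. Then $G(s)=(1-2/s^2)^{-1/2}-1$ for $s>\sqrt2$, so $\sigma=\sqrt{8/3}$ and $m=\sqrt{27/2}$.

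**Proposition 3.4** (Mies, 2025). *In this example,*
$$
n^{1/4}(\log n)^{3/8}\,(\widehat\sigma_n-\sigma)\overset d\longrightarrow \pi^{-3/8}\sqrt{2/27}\;S_{4/3},
$$
*where $S_{4/3}$ is the centered stable variable defined by (5) below.*

In the notation of Mies, $S_{4/3}$ has the law of $Y-4$, once the exponent $\frac43-1$ in the characteristic function of $Y$ is read as $-\frac43-1$.

Finally, Mies (2025, Thm. 3.5) rules out polynomial rates for $\psi_\alpha$, $\alpha\in[1,2]$, when only $\sigma<\infty$ is assumed, and conjectures that no rate holds at all. Formula (1) confirms this for every Orlicz function, with a distribution that does not depend on $n$.

**Theorem 3.5** (No rate of convergence). *For every Orlicz function $\psi$ and every positive sequence $\varepsilon_n\to0$, there is a distribution with $\sigma=1$ such that*
$$
\limsup_{n\to\infty}\frac{\sigma-\widehat\sigma_n}{\varepsilon_n}=\infty\qquad\text{almost surely.}
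$$

## Proofs

### Proof: Law of large numbers (Theorem 2.1)

Convexity and $\psi(0)=0$ give
$$
G(s)\le \frac us\,G(u),\qquad 0<u\le s. \tag{2}
$$
For $s>\sigma$, taking $u\in(\sigma,s)$ shows that $G(s)<1$. For $0<s<\sigma$, we have $G(s)>1$ by definition. The strong law gives $G_n(s)\to G(s)\in[0,\infty]$ for all rational $s>0$, almost surely. By (1), $\widehat\sigma_n$ is then eventually at most any given rational $s>\sigma$, and eventually above any given rational $s\in(0,\sigma)$. $\square$

### Proof: Central limit theorem (Theorem 3.1)

Let $f(s)=\psi(|X|/s)$. The quantity $|f'(s)|=s^{-2}|X|\psi'(|X|/s)$ is nonincreasing in $s$. Thus the difference quotients of $f$ on $[s_0,\infty)$ are bounded by $|f'(s_0)|$, which is integrable by (ii). The triangle inequality and dominated convergence give
$$
\sup_n\,\mathbb E\left|\frac{G_n(\sigma+h)-G_n(\sigma)}h-G_n'(\sigma)\right|
\le\mathbb E\left|\frac{f(\sigma+h)-f(\sigma)}h-f'(\sigma)\right|\xrightarrow{h\to0}0. \tag{3}
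$$
The same domination makes $G$ continuous at $\sigma$. Since $G>1$ to the left of $\sigma$ and $G\le1$ to the right, $G(\sigma)=1$. The inequality $x\psi'(x)\ge\psi(x)$ then gives $m\ge1/\sigma>0$.

By the weak law of large numbers, $G_n'(\sigma)\to-m$ in probability. By (i) and the iid central limit theorem, $T_n=\sqrt n(G_n(\sigma)-1)\overset d\to T\sim\mathcal N(0,v)$. Fix $t\ne0$ and take $n$ large. Applying (1), then (3) with $h=t/\sqrt n$, and then Slutsky's lemma,
$$
\begin{aligned}
P\big(\sqrt n(\widehat\sigma_n-\sigma)\le t\big)
&=P\big(\sqrt n\,[G_n(\sigma+t/\sqrt n)-1]\le0\big)\\
&=P\big(T_n-tm+o_P(1)\le 0\big)\longrightarrow P(T/m\le t).
\end{aligned}\tag{4}
$$
Here $T$ has no atom at $tm\neq 0$, even if $v=0$. Convergence for all $t\ne0$ proves the limit theorem.

For the last assertion, suppose that $\mathbb E\,\psi(|X|/s+1)^2<\infty$ with $s<\sigma$. Monotonicity of $\psi$ gives (i) and $G(s)<\infty$. For any $s_0\in(s,\sigma)$, convexity gives $(s^{-1}-s_0^{-1})|X|\psi'(|X|/s_0)\le\psi(|X|/s)$, and (ii) follows. $\square$

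### Proof: General limits (Theorem 3.2)

The function $f(s)=\psi(|X|/s)$ is convex and nonincreasing. For $h\ge s_0-\sigma$, $h\neq0$, the quotient $(f(\sigma)-f(\sigma+h))/h$ is therefore nonnegative and nonincreasing in $h$. In particular, it is bounded by the integrable variable $f(s_0)/(\sigma-s_0)$.

By dominated convergence, the one-sided derivatives of $f$ at $\sigma$ have finite means $-m_\pm$, and (3) holds for $h\downarrow0$ and for $h\uparrow0$ with the respective one-sided derivatives. As before, $G(\sigma)=1$. Taking $u=\sigma$ in (2) gives $m_-\ge m_+\ge1/\sigma$.

Put $g(t)=m_+t^+-m_-t^-$, an increasing bijection of $\mathbb R$. The computation (4), with $r_n$ in place of $\sqrt n$, yields
$$
P\big(r_n(\widehat\sigma_n-\sigma)\le t\big)\longrightarrow P\big(T\le g(t)\big)
$$
for all but countably many $t$. Hence the limit is $g^{-1}(T)=T^+/m_+-T^-/m_-$. $\square$

### Proof: Examples (Propositions 3.3 and 3.4)

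In both examples, set $U=1+\psi(|X|/\sigma)$ and define $U_i$ likewise. Then $\mathbb EU=2$ and $G_n(\sigma)-1=n^{-1}\sum_{i=1}^n(U_i-2)$.

*Proof of Proposition 3.3.* Here $P(U>u)=u^{-2}$ for $u\ge1$. Let $a_n=\sqrt{n\log n}$ and $c_n=\sqrt n(\log n)^{1/4}=o(a_n)$. Then
$$
nP(U>c_n)\to0,\qquad n\,\mathbb E[U\mathbf 1_{U>c_n}]=\frac{2n}{c_n}=o(a_n),
$$
so truncation at $c_n$ does not affect the limit of $a_n^{-1}\sum_i(U_i-2)$. Moreover,
$$
\operatorname{Var}(U\mathbf 1_{U\le c_n})=2\log c_n+O(1)\sim\log n.
$$
The truncated summands are bounded by $c_n=o(a_n)$, so Lindeberg's theorem gives $a_n^{-1}\sum_i(U_i-2)\overset d\to\mathcal N(0,1)$. Apply Theorem 3.2 with $r_n=n/a_n$. $\square$

*Proof of Proposition 3.4.* We use the classical stable limit theorem (Feller, 1971, Sec. XVII.5) in the following form. Let $U\ge0$ have a regularly varying tail of index $-\beta$, with $1<\beta<2$, and let $nP(U>a_n)\to1$. Then iid copies of $U$ satisfy $a_n^{-1}\sum_{i=1}^n(U_i-\mathbb EU)\overset d\to S_\beta$, where
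$$
\mathbb E\,e^{\mathrm i\lambda S_\beta}=\exp\Big(\int_0^\infty(e^{\mathrm i\lambda x}-1-\mathrm i\lambda x)\,\beta x^{-\beta-1}\,dx\Big). \tag{5}
$$
For $U=\exp(3X^2/8)$, the Gaussian tail formula $P(|X|>x)\sim\sqrt{2/\pi}\,x^{-1}e^{-x^2/2}$ gives
$$
P(U>u)\sim u^{-4/3}\big(\tfrac43\pi\log u\big)^{-1/2}.
$$
Thus $\beta=4/3$ and $a_n=n^{3/4}(\pi\log n)^{-3/8}$ satisfy the hypotheses. Apply Theorem 3.2 with $r_n=n/a_n$ and $m=\sqrt{27/2}$. $\square$

### Proof: No rate of convergence (Theorem 3.5)

We use the familiar device of hiding mass in ever rarer events; see Devroye (1983) for slow-rate results in density estimation. Start with $n_0=1$. Given $n_{k-1}$, choose $x_k$ with $\psi(x_k)=n_{k-1}$ and put $p_k=2^{-k}/n_{k-1}$.

Let $Y_k$ equal $x_j$ with probability $p_j$ for $j\le k$, and zero otherwise. It takes finitely many values and $\mathbb E\psi(Y_k)=1-2^{-k}$. Hence $\mathbb E\psi(Y_k/s_k)<1$ for some $s_k\in(0,1)$. By the weak law, we can choose $n_k>n_{k-1}$ so large that $k\varepsilon_{n_k}\le1-s_k$ and the mean of $n_k$ independent copies of $\psi(Y_k/s_k)$ exceeds one with probability at most $2^{-k}$. This completes the recursion, and the $x_k$ are strictly increasing.

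Let $X$ equal $x_j$ with probability $p_j$ for every $j\ge1$, and zero otherwise. Then $G(1)=1$, so $\sigma=1$ by (2). The variable $X\mathbf 1_{X\le x_k}$ has the law of $Y_k$, and
$$
P\Big(\max_{i\le n_k}X_i>x_k\Big)\le n_k\sum_{j>k}p_j\le2^{-k}.
$$
By (1), $P(\widehat\sigma_{n_k}>s_k)=P(G_{n_k}(s_k)>1)\le2^{1-k}$. The Borel–Cantelli lemma shows that, almost surely, $1-\widehat\sigma_{n_k}\ge1-s_k\ge k\varepsilon_{n_k}$ for all large $k$. $\square$
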